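\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diag}{diag}

\title{Lur'e systems with state-dependent smooth convex constraints:\\ singular feedthrough and a sharp $C^{1,1/2}$ threshold for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

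\begin{document}
\maketitle

\begin{abstract}
We determine when a Lur'e system with matrices $(B,C,D)$, $B$ injective, is well posed under normal cone feedback from the sets $K_0+a(t)+h(x)$. Here $K_0$ is a smooth convex body of positive curvature and $a$ is an arbitrary Lipschitz function. Passivity is not needed: $D$ has to be positive semidefinite, and $CB$ has to dominate the Lipschitz constant of $h$ on $\ker(D+D^T)$. If $D$ is zero or invertible, this gives a unique solution. For every other such $D$, uniqueness holds when $h\in C^{1,1/2}$. For each $\alpha<1/2$ it fails for some $a$ and some $h\in C^{1,\alpha}$ with arbitrarily small gradient, even if the system is passive. The exact borderline is an Osgood condition. Under corresponding regularity assumptions, the positive results extend to $C^{1,1}$ convex sets whose shape depends on the state, provided that the sets are strongly convex or $\ker(D+D^T)=\ker D$. We apply them to systems with errors in data.
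\end{abstract}

\section{Introduction}

A set-valued Lur'e system couples a differential equation with a static multivalued feedback. Such systems describe nonsmooth circuits, friction and constrained control loops (see \cite{BT} for a survey). Their well-posedness is usually derived from passivity, which turns the closed loop into a maximal monotone inclusion \cite{BG,CIT,CS,TBP}. This argument is generally unavailable when the feedback depends on the state, or when the matrices are known only approximately.

We consider a function $f:[0,T]\times\R^n\to\R^n$, matrices $B\in\R^{n\times m}$, $C\in\R^{m\times n}$, $D\in\R^{m\times m}$, closed convex sets $K(t,x)\subset\R^m$, and the problem
\[
(\cS)\quad\left\{\begin{array}{l}
\dot x(t)=f(t,x(t))+B\lambda(t),\\
y(t)=Cx(t)+D\lambda(t),\\
\lambda(t)\in-N_{K(t,x(t))}(y(t))\quad\text{for a.e. }t\in[0,T],\\
x(0)=x_0.
\end{array}\right.
\]
Tanwani, Brogliato and Prieur \cite{TBP} treated sets that depend on time only. Le \cite{Le} introduced the state dependence and proved existence when its Lipschitz constant is small. His uniqueness theorem rests on two hypotheses:

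\medskip
\noindent$(H1)$ $D$ is positive semidefinite and $\ker(D+D^T)\subset\ker(PB-C^T)$ for some symmetric positive definite $P$;

\medskip
\noindent$(H2)$ $K(t,x)=K_1(t)+h(t,x)$, where $h$ is Lipschitz and takes values in $\rge(D+D^T)$.

\medskip
\noindent The first is passivity after a shift. It involves equalities, which an arbitrarily small error in $C$ can destroy. The second excludes any change of shape with the state. It also prevents the state from moving the hard constraint $\Pi Cx\in\Pi K(t,x)$, where $\Pi$ is the orthogonal projection onto $\ker D$. The uniqueness theorem of \cite{Le2} assumes hypo-monotonicity and uses the same mechanism.

More is known when $D=0$, a case that contains the state-dependent sweeping process \cite{KM}. Uniqueness for such processes was proved under smoothness assumptions by Brokate, Krej\v c\'\i\ and Schnabel \cite{BKS}, and further in \cite{KMR,MR}. Oblique reflection is well posed under suitable regularity of the domain and of the reflection field \cite{DI,LS}. For general convex sets, Stewart \cite{St} proved uniqueness for symmetric positive definite coupling and showed that positive definiteness alone is not enough. Single-valued feedback with feedthrough is studied in \cite{GL}. These results do not cover a normal cone with singular $D\ne0$. There the constraint is hard for some normals and soft for others, and a trajectory may pass from one kind to the other.

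The present paper settles the question for smooth sets, without $(H1)$ or $(H2)$. To state the answer simply, let $B$ be injective, let $K_0$ be a smooth convex body of positive curvature, and fix $L_0>0$ and a concave modulus $\omega$. Consider all moving sets
\begin{equation}\label{class}
\begin{gathered}
K(t,x)=K_0+a(t)+h(x),\qquad a\text{ Lipschitz},\quad h\in C^1,\quad \sup|\nabla h|<L_0,\\
|\nabla h(x)-\nabla h(x')|\le c\,\omega\big(|x-x'|^{1/2}\big)\quad\text{for some constant }c.
\end{gathered}
\end{equation}
Theorem \ref{char} says that $(\cS)$ has exactly one solution for all these sets, all continuous $f$ that are Lipschitz in $x$, and all admissible $x_0$ if and only if
\begin{itemize}
\item[(i)] $D$ is positive semidefinite;
\item[(ii)] $\ip{CBp}{p}\ge L_0|Bp|$ for every unit vector $p\in\ker(D+D^T)$;
\item[(iii)] $D=0$, or $D$ is invertible, or $\int_0^1ds/\omega(s)=\infty$.
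\end{itemize}
When $D$ is zero or invertible, $h$ need only be Lipschitz. A singular nonzero feedthrough therefore behaves worse than either extreme. Its critical class is $C^{1,1/2}$, which corresponds to $\omega(s)=s$.

The exponent has a geometric origin. Suppose that the normal is at a small distance $s$ from $\ker D$. The size of the multiplier then relaxes in a time of order $s^2$, and a change in this size tilts the multiplier by an angle of order $s$. Oscillations of $\nabla h$ at scale $s^2$ can thus be converted into a drift, which separates solutions at the rate $\omega(s)/s$.

The positive results, Theorems \ref{exist} and \ref{uniq}, allow the shape of the set to depend on the state. Translations in $\rge(D)$ may remain merely Lipschitz, as in $(H2)$. All our results require a $C^{1,1}$ boundary, so sets with corners are not covered.

Section \ref{s2} fixes the notation. Section \ref{s3} proves existence, uniqueness and sharpness. Section \ref{s4} treats errors in data, and Section \ref{s5} concludes.

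\section{Notation and mathematical background}\label{s2}

We write $|\cdot|$ for Euclidean and operator norms, and $\ball$ for the closed unit ball. For a closed convex set $K$, $N_K$ is the normal cone and $\sigma_K(p)=\sup_{y\in K}\ip py$ is the support function. The letter $c$ denotes positive constants that may change from line to line, and $\asymp$ means equality up to such factors.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is \emph{Osgood} if $\int_0^1ds/\omega(s)=\infty$. Note that $\omega(s)/s$ is nonincreasing.

A matrix $D$, not necessarily symmetric, is positive semidefinite if $\ip{Dp}{p}\ge0$ for all $p$. Then $\ip{Dp}p^{1/2}$ is a seminorm with kernel $\ker(D+D^T)$, and $\ker D=\ker D^T\subset\ker(D+D^T)$. Consequently
\[
\rge(D)=(\ker D)^\perp,\qquad |Dp|\asymp|D^Tp|\asymp|p-\Pi p|.
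\]
If $\ker(D+D^T)=\ker D$, as happens for symmetric $D$, then $|Dp|^2\le c\ip{Dp}p$.

Let $K=Z+r\ball$, where $r>0$ and $Z$ is nonempty, closed and convex. Put
\[
g_K(z)=\dist(z,Z)-r,\qquad \nu_K(z)=\nabla g_K(z)=\frac{z-\proj(z;Z)}{|z-\proj(z;Z)|}\quad(z\notin Z).
\]
The function $g_K$ is convex and $K=\{g_K\le0\}$. At $y\in\partial K$ the normal cone is generated by $u=\nu_K(y)$, and $y-ru\in Z$. For every unit vector $p$,
\begin{align}
g_K(z)&\ge\ip pz-\sigma_K(p),&&\text{with equality for }p=\nu_K(z),\label{dual}\\
\ip py&\le\sigma_K(p)-\tfrac r2|p-u|^2,&&\text{with equality for }p=u.\label{round}
\end{align}
We call $K$ \emph{strongly convex} with constant $R$ if $|y-y'|\le R|\nu_K(y)-\nu_K(y')|$ on $\partial K$.

A \emph{smooth body of positive curvature} is a compact convex set $K_0$ with interior points such that $\sigma_{K_0}$ is $C^\infty$ away from $0$ and $\nabla^2\sigma_{K_0}(p)$ is positive definite on $p^\perp$. For small $r$ the function $\sigma_{K_0}-r|\cdot|$ is convex, so $K_0$ has the form $Z+r\ball$. It is strongly convex because $\nabla\sigma_{K_0}$ is Lipschitz on the unit sphere.

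\begin{lemma}\label{tilt}
Let $D$ be positive semidefinite, $y\in\partial K$, $u=\nu_K(y)$ and $z=y+\ell Du$ with $\ell\ge0$. Then $g_K(z)\ge0$, and $\nu=\nu_K(z)$ satisfies
\[
r|u-\nu|\le\ell\min\{|Du|,|D\nu|\}.
\]
\end{lemma}
\begin{proof}
By convexity, $g_K(z)\ge\ell\ip u{Du}\ge0$. We have
\[
\proj(y;Z)-\proj(z;Z)+r(u-\nu)-g_K(z)\nu=-\ell Du.
\]
Multiply by $u-\nu$. Since $N_Z$ is monotone and $\ip\nu{u-\nu}\le0$, we get
\[
r|u-\nu|^2\le-\ell\ip{Du}{u-\nu}\le-\ell\ip{D\nu}{u-\nu}.\qedhere
\]
\end{proof}

From now on we work with the multiplier $\mu=-\lambda$.

\begin{definition}
A \emph{solution} of $(\cS)$ is an absolutely continuous function $x$ with $x(0)=x_0$ such that, for some integrable $\mu$,
\[
\dot x=f(t,x)-B\mu,\qquad\mu\in N_{K(t,x)}(Cx-D\mu)\qquad\text{a.e.}
\]
The point $x_0$ is \emph{admissible} if $\mu_0\in N_{K(0,x_0)}(Cx_0-D\mu_0)$ for some $\mu_0$.

For $\eps\in[0,1]$, an absolutely continuous $x$ is an \emph{$\eps$-solution} with integrable multiplier $\mu$ if, for almost every $t$, there are $t',x',z$ with
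\begin{gather*}
|\dot x(t)-f(t,x(t))+B\mu(t)|\le\eps,\qquad\mu(t)\in N_{K(t',x')}(z-D\mu(t)),\\
|t'-t|+|x'-x(t)|+|z-Cx(t)|\le\eps.
\end{gather*}
\end{definition}

\section{Main results}\label{s3}

We use the following assumptions. The last two are needed only for uniqueness, and the last one only when $D$ is singular and nonzero.

\begin{assumption}\label{A1}
$K(t,x)=Z(t,x)+r\ball$, with $r>0$ fixed and $Z(t,x)$ nonempty, closed and convex. There are $L,L_1\ge0$ such that, for all $(t,x)$, $(t',x')$ and unit vectors $p$,
\[
\sigma_{K(t',x')}(p)\le\sigma_{K(t,x)}(p)+L_1|t-t'|+L(p)|x-x'|,\qquad L(p):=L+L_1|(D+D^T)p|.
\]
\end{assumption}

\begin{assumption}\label{A2}
$D$ is positive semidefinite, and $\ip{CBp}p>L|Bp|$ for every unit vector $p\in\ker(D+D^T)$.
\end{assumption}

\begin{assumption}\label{A3}
$f$ is continuous, and Lipschitz in $x$ uniformly in $t$.
\end{assumption}

\begin{assumption}\label{A4}
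The map $(t,x,z)\mapsto\proj(z;Z(t,x))$ is Lipschitz on bounded sets. Moreover, either $\ker(D+D^T)=\ker D$, or the sets $K(t,x)$ are strongly convex with a common constant.
\end{assumption}

\begin{assumption}\label{A5}
$Z(t,x)=Z_0(t,x)+h_0(t,x)$, where $h_0$ is Lipschitz with values in $\rge(D)$. The function $\varrho(t,x,z)=\dist(z,Z_0(t,x))$ is differentiable in $x$ on $\{\varrho>0\}$. There is a modulus $\omega$ such that, on each compact subset of $\{\varrho>0\}$,
\[
|\nabla_x\varrho(X)-\nabla_x\varrho(X')|\le c\,\omega\big(|X-X'|^{1/2}\big),\qquad X=(t,x,z).
\]
\end{assumption}

\begin{remark}\label{rem1}
(i) The inequality in Assumption \ref{A1} holds if $K$ is Lipschitz for the Hausdorff distance, with constant $L$ in $x$. Adding a Lipschitz translation with values in $\rge(D+D^T)$ does not change $L$.

(ii) Let $K(t,x)=K_0+k(t,x)$, with $K_0$ a smooth body of positive curvature and $k$ Lipschitz. Then Assumptions \ref{A1} and \ref{A4} hold. Assumption \ref{A5} holds, with $h_0=k-\Pi k$, as soon as $\nabla_x(\Pi k)$ has modulus of continuity $c\,\omega(\sqrt{\,\cdot\,})$ in $(t,x)$. This covers \eqref{class}.
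\end{remark}

By Assumption \ref{A2} and compactness, we can fix $\gamma>0$ such that every unit vector $p$ satisfies
\begin{equation}\label{gamma}
\ip{Dp}p\le3\gamma\quad\Longrightarrow\quad\ip{CBp}p-L(p)|Bp|\ge2\gamma.
\end{equation}
Our first lemma shows that solutions starting at admissible points have bounded multipliers.

\begin{lemma}\label{bound}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\eps\in[0,1]$ and $T'\le T$. Suppose that $(x,\mu)$ solves $(\cS)$ on $[0,T']$ with $D+\eps I$ in place of $D$, and that the inclusion also holds at $t=0$. If $|x(0)|+|\mu(0)|+\int_0^{T'}|\mu|\le M$, then $|\mu|\le\Lambda$ a.e., where $\Lambda$ depends only on $M$ and the data.
\end{lemma}
\begin{proof}
The norm and the variation of $x$ are bounded in terms of $M$. Write $\mu=\ell u$ with $\ell=|\mu|$. Call a time \emph{good} if it is $0$, or a Lebesgue point of $\ell$ at which the inclusion holds. Testing the inclusion with a point of $K(t,x(t))$ of bounded norm gives $\ell\ip{Du}u\le c$. Hence \eqref{gamma} applies to $u$ whenever $\ell$ is large.

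Let $s<t$ be good, with $\ell(t)>0$, and let $\Delta$ denote the increment from $s$ to $t$. We have $\ip{\Delta\mu}{\Delta y}\le\ip{\Delta\mu}{C\Delta x}$. Bounding the left side from below by \eqref{round} and Assumption \ref{A1}, we obtain
\begin{equation}\label{two}
\ell(t)\big[-\ip{u(t)}{C\Delta x}-L(u(t))|\Delta x|-L_1(t-s)\big]\le c\,\ell(s)\,(t-s+|\Delta x|).
\end{equation}
If $\ell(s)>0$ as well, the quadratic terms in \eqref{round} give
\begin{equation}\label{holder}
|\Delta u|^2\le c\,(t-s+|\Delta x|).
\end{equation}

Fix a small $\rho>0$. Cut $[0,T']$ at good times into a bounded number of intervals, on each of which the length plus the variation of $x$ is at most $\rho$. Let $[t_0,t_1]$ be one of them, and let $t\in(t_0,t_1]$ be good with $\ell(t)>1/\rho$. The function $F(s)=\int_s^t(\ell-1/\rho)$ is positive just to the left of $t$. If $F(t_0)\ge0$, take $s=t_0$. Otherwise there is a good $s\in(t_0,t)$ with $F(s)>0$ and $F'(s)>0$, so that $\ell(s)<1/\rho$.

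In both cases $V:=\int_s^t\ell\ge(t-s)/\rho$. By \eqref{holder},
\[
\Delta x=-V\big(Bu(t)+O(\sqrt\rho)\big).
\]
For small $\rho$, \eqref{gamma} and \eqref{two} give $\gamma V\ell(t)\le cV\ell(s)$. Thus $\ell(t)\le c\max\{\ell(t_0),1/\rho\}$, and induction over the intervals completes the proof.
\end{proof}

The next lemma is the central estimate. It compares two multipliers through the scalar function $g_K$, with constants that stay bounded as the normal approaches $\ker D$. Here and in the rest of the uniqueness proof, $\Delta$ denotes the quantity with index $1$ minus the quantity with index $2$.

\begin{lemma}\label{static}
Let Assumptions \ref{A1} and \ref{A4} hold, with $D$ positive semidefinite. For each $\Lambda$ there are $c,\eta_0>0$ with the following property. For $i=1,2$, let $K_i=K(t_i,x_i)$ and $\mu_i\in N_{K_i}(z_i-D\mu_i)$, where $|x_i|,|z_i|,|\mu_i|\le\Lambda$ and $g_i:=g_{K_i}(z_i)\ge-r/2$. Suppose that $0<\eta\le\eta_0$ and $|\Delta t|+|\Delta x|+|\Delta z|\le\eta$. Put
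\begin{gather*}
\ell_i=|\mu_i|,\qquad\ell=\max\{\ell_1,\ell_2\},\qquad\nu_i=\nu_{K_i}(z_i),\\
d=|D\nu_1|+\eta,\qquad q=\ell d^2+\ip{D\nu_1}{\nu_1}+\eta^2.
\end{gather*}
Then
\begin{align}
|\Delta\mu-\Delta\ell\,\nu_1|&\le c\,(\ell d|\Delta\ell|+\eta),\label{SA}\\
\sgn(\Delta\ell)\,\Delta g&\ge c^{-1}q|\Delta\ell|-c\,\ell d\eta.\label{SB}
\end{align}
\end{lemma}
\begin{proof}
Both $g_{K(t,x)}(z)$ and $\nu_{K(t,x)}(z)$ are Lipschitz in $(t,x,z)$ on bounded subsets of $\{g\ge-r/2\}$. In particular $|\Delta g|+|\Delta\nu|\le c\eta$. So $d$ and $q$ change by bounded factors if the indices are exchanged or $\eta$ is multiplied by a constant. We may therefore assume $\ell=\ell_1\ge\ell_2$ and $\ell>0$. Then $g_1\ge0$ by Lemma \ref{tilt}.

\emph{Reduction to one set.} If $g_2<0$, then $\ell_2=0$ and $|g_2|\le c\eta$. In that case we replace $z_2$ by the boundary point $z_2-g_2\nu_2$, which only decreases $\Delta g$. Thus we may write
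\[
z_i=y_i+\ell_iDu_i,\qquad\mu_i=\ell_iu_i,\qquad y_i\in\partial K_i,\quad u_i=\nu_{K_i}(y_i).
\]
Lemma \ref{tilt} gives, for $i=1,2$,
\begin{equation}\label{comp}
|u_i-\nu_i|\le c\ell d,\qquad d\asymp|Du_i|+\eta,\qquad q\asymp\ell d^2+\ip{Du_i}{u_i}+\eta^2.
\end{equation}

Let $K,K'\in\{K_1,K_2\}$, and let $y\in\partial K$, $y'\in\partial K'$ be bounded points with normals $u,u'$. We claim that
\begin{equation}\label{star}
|g_K(y+\ell_2Du)-g_{K'}(y'+\ell_2Du')|\le c\ell d\eta\quad\text{if }|y-y'|\le c\eta\text{ and }|Du|\le cd.
\end{equation}
Indeed, $g_K(y+\ell_2Du)=\int_0^{\ell_2}\ip{\nu(\tau)}{Du}\,d\tau$ with $\nu(\tau)=\nu_K(y+\tau Du)$, and similarly for $K'$. The two integrands differ by $\ip{\nu-\nu'}{Du}+\ip{D^T\nu'}{u-u'}$. Here $|\nu-\nu'|+|u-u'|\le c\eta$, and $|D^T\nu'|\le cd$ by Lemma \ref{tilt}. This proves \eqref{star}.

Now replace $K_2$ by $K_1$, $u_2$ by $\nu_{K_1}(y_2)$, and $y_2$ by $y_2-g_{K_1}(y_2)\nu_{K_1}(y_2)$, keeping $\ell_2$. This moves $\mu_2$ and $z_2$ by $O(\eta)$. By \eqref{star}, it moves $g_2$ by $O(\ell d\eta)$. Hence we may assume $K_1=K_2=K$, and \eqref{comp} remains valid.

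\emph{Proof of \eqref{SA}.} By \eqref{round}, both $\ip{u_1}{\Delta y}$ and $-\ip{u_2}{\Delta y}$ are at least $\frac r2|\Delta u|^2$. Also
\begin{equation}\label{split}
\Delta\mu=\Delta\ell\,u_2+\ell\,\Delta u,\qquad\Delta z=\Delta y+\Delta\ell\,Du_2+\ell D\Delta u.
\end{equation}
Multiplying the second identity by $\Delta u$ bounds $|\Delta u|$, and the identity itself then bounds $|\Delta y|$:
\begin{equation}\label{du}
|\Delta u|+|\Delta y|\le c\,(\eta+d\,\Delta\ell).
\end{equation}
Since $\Delta\mu-\Delta\ell\,\nu_1=\Delta\ell\,(u_1-\nu_1)+\ell_2\Delta u$, we get \eqref{SA}.

\emph{Proof of \eqref{SB} when $d\,\Delta\ell\le\eta$.} By \eqref{du}, $|\Delta y|\le c\eta$. The convex function $\tau\mapsto g_K(y_1+\tau Du_1)$ has slope at least $\ip{Du_1}{u_1}$ for $\tau\ge0$. Together with \eqref{star}, this gives
\[
\Delta g\ge\ip{Du_1}{u_1}\Delta\ell-c\ell d\eta.
\]
As $(\ell d^2+\eta^2)\Delta\ell\le2\ell d\eta$, the assertion follows from \eqref{comp}.

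\emph{Proof of \eqref{SB} when $d\,\Delta\ell>\eta$.} We have
\[
Y:=\ip{\Delta\mu}{\Delta z}\ge\tfrac r2\ell|\Delta u|^2+\ip{D\Delta\mu}{\Delta\mu}.
\]
By Assumption \ref{A4}, either $|D\Delta\mu|^2\le cY$, or $|D\Delta\mu|\le|\Delta z|+|\Delta y|\le c(\eta+|\Delta u|)$. In both cases $\ell|D\Delta\mu|^2\le c(Y+\ell\eta^2)$. Using $\Delta\ell\,u_2=\Delta\mu-\ell\Delta u$ and \eqref{comp}, we obtain
\[
q\,(\Delta\ell)^2\le c\,(Y+\ell\eta^2).
\]
On the other hand, convexity gives $\ip{\nu_2}{\Delta z}\le\Delta g$. By \eqref{split}, \eqref{comp} and Young's inequality,
\[
Y\le\Delta\ell\,(\Delta g+c\ell d\eta)+\tfrac12Y+c\ell\eta^2.
\]
Since $\ell\eta^2\le\ell d\eta\,\Delta\ell$, the last two displays give \eqref{SB}.
\end{proof}

\begin{theorem}[Existence]\label{exist}
Let Assumptions \ref{A1}--\ref{A3} hold, and let the sets $K(t,x)$ have uniformly bounded diameters. For every admissible $x_0$, problem $(\cS)$ has a Lipschitz solution on $[0,T]$. Its state and multiplier are bounded in terms of the data and $|x_0|+|\mu_0|$.
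\end{theorem}
\begin{proof}
Replace $D$ by $D+\eps I$, with $0<\eps\le1$. The multiplier $\mu=(\partial\sigma_{K(t,x)}+D+\eps I)^{-1}(Cx)$ is then a single-valued, locally bounded function of $(t,x)$ with closed graph. It is therefore continuous, and Peano's theorem gives a local solution. Monotonicity yields $\eps\ip{\mu(0)-\mu_0}{\mu(0)}\le0$, so $|\mu(0)|\le|\mu_0|$.

We bound $x$ and $\int|\mu|$ independently of $\eps$. Write $\mu=\ell u$ as before. We have
\[
|D\mu|\le|(D+\eps I)\mu|=|Cx-y|\le c(1+|x|).
\]
If $D$ is invertible, Gronwall's inequality gives the bounds. Otherwise consider
\[
\Gamma(t)=\max\{\ip p{Cx(t)}-\sigma_{K(t,x(t))}(p):p\in\ker D,\ |p|=1\}.
\]
Comparing $p$ with $-p$ shows that $\Gamma\ge-c$. Left difference quotients show that, almost everywhere, $\dot\Gamma\le\ip p{C\dot x}+L_1+L|\dot x|$ for any maximizer $p$.

Suppose that $\ell\ge(1+|x|)/\rho$ with $\rho$ small. Then $\hat u=\Pi u/|\Pi u|$ satisfies $|\hat u-u|\le c\rho$. The function being maximized equals
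\[
\big[\ip py-\sigma_K(p)\big]+\eps\ell\ip pu.
\]
Its last term is largest at $\hat u$. The bracket vanishes at $u$ and has Lipschitz constant at most the diameter of $K$. By \eqref{round}, every maximizer thus satisfies $|p-u|^2\le c\rho$. For small $\rho$, \eqref{gamma} gives $\dot\Gamma\le-\gamma\ell$ at such times. It follows that $\dot\Gamma+\gamma\ell\le c(1+|x|)$ almost everywhere. Integration and Gronwall's inequality bound $x$ and $\int\ell$.

The regularized solutions $(x_\eps,\mu_\eps)$ therefore exist on $[0,T]$, and Lemma \ref{bound} bounds $\mu_\eps$ uniformly. Along a sequence $\eps\to0$, we have $x_\eps\to x$ uniformly and $\mu_\eps\rightharpoonup\mu$ in $L^2$. Then $\dot x=f(t,x)-B\mu$, and $Cx-D\mu\in K(t,x)$ a.e.\ by convexity. The convex continuous functional
\[
v\mapsto\int_0^T\big[\sigma_{K(t,x(t))}(v)+\ip{Dv-Cx}v\big]dt
\]
tends to $0$ along $\mu_\eps$, so it is nonpositive at $\mu$. Its integrand at $\mu$ is nonnegative, hence zero a.e. This is the required inclusion.
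\end{proof}

We now come to uniqueness. Comparing integrated multipliers is the classical device for the one-dimensional Skorokhod problem. The additional difficulty is the remainder $\ell d|\Delta\ell|$ in \eqref{SA}. We control it by averaging over a time window of variable length $d^2$.

\begin{theorem}[Uniqueness and dependence on the data]\label{uniq}
Let Assumptions \ref{A1}--\ref{A4} hold, together with one of the following conditions.
\begin{itemize}
\item[(a)] $D$ is zero or invertible. In this case put $\omega(s)=s$ and $\kappa=1$.
\item[(b)] $D$ is singular and nonzero, and Assumption \ref{A5} holds with an Osgood modulus $\omega$. In this case put $\kappa=1/2$.
\end{itemize}
Then $(\cS)$ has at most one solution for each admissible $x_0$.

Moreover, for each $\Lambda$ there is $c$ with the following property. If $x_1$ is a solution and $x_2$ is an $\eps$-solution, with states and multipliers bounded by $\Lambda$, then
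\begin{equation}\label{stab}
|x_1(t)-x_2(t)|\le c\,\Omega(t),\quad\text{where}\quad\dot\Omega=c\,\omega(\Omega),\quad\Omega(0)=|x_1(0)-x_2(0)|+\eps^\kappa.
\end{equation}
In particular, $\max|x_1-x_2|\le c\,(|x_1(0)-x_2(0)|+\eps^\kappa)$ when $\omega(s)=s$.
\end{theorem}
\begin{proof}
After multiplying $\omega$ by a constant, we have $\omega(s)\ge s$ on $[0,1]$. Put $w=x_1-x_2$. We prove the following claim.

\medskip
\noindent\emph{There are $Q>1$ and $\theta,\delta_0\in(0,1)$ such that, if $0<\delta\le\delta_0$, $\eps^\kappa\le\delta$ and $|w(t_0)|\le\delta$, then $|w|\le Q\delta$ on $I=[t_0,t_0+\theta\delta/\omega(\delta)]\cap[0,T]$.}

\medskip
Let $\psi(t)=\int_{t_0}^t\Delta\ell$, where $\ell_i=|\mu_i|$. By continuity, we may shorten $I$ and assume $|w|+|\psi|\le Q\delta$ on $I$. It then suffices to improve this bound to $c\delta$ with $c$ independent of $Q$, and to take $Q>c$. Constants that depend on $Q$ are written $c_Q$. We choose $\theta$ and $\delta_0$ after $Q$. In particular, every term $c_Q\omega(\delta)$ or $c_Q\delta$ below has integral at most $\delta$ over $I$.

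\emph{Step 1: reductions.} Let $K_1=K(t,x_1(t))$ and $z_1=Cx_1(t)$. Let $K_2=K(t',x')$ and $z_2=z$ be given by the definition of an $\eps$-solution. We use the notation of Lemma \ref{static} with $\eta=(1+|C|)(Q+1)\delta$. The function $g_1$ is Lipschitz in $t$, and $|\Delta g|\le c\eta$.

If $g_1(t_0)<-r/4$, then $g_1,g_2<0$ on $I$. Both multipliers vanish by Lemma \ref{tilt}, so $|\dot w|\le c_Q\delta$ and we are done. Otherwise $g_1\ge-r/3$ on $I$. Then Lemma \ref{static} applies, and $\nu:=\nu_1$ is Lipschitz in $t$.

If $\ip{D\nu}\nu\ge2\gamma$ at $t_0$, then $q\ge\gamma$ on $I$. By \eqref{SB} and \eqref{SA}, $|\dot\psi|+|\dot w|\le c_Q\delta$, and we are done again. We may therefore assume that \eqref{gamma} applies to $\nu(t)$ throughout $I$.

Put $J=\ell d|\Delta\ell|$ and $E=w+\psi B\nu$. From \eqref{SA} and \eqref{SB} we obtain, almost everywhere,
\begin{gather}
|\dot E|\le cJ+c_Q\delta,\label{E}\\
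dJ\le c\,(|\Delta g|+d\eta),\label{J}\\
\Delta\ell\ne0\text{ and }\Delta\ell\,\Delta g\le0\quad\Longrightarrow\quad d|\Delta\ell|\le c\eta\ \text{ and }\ |\Delta g|\le cd\eta.\label{wrong}
\end{gather}

\emph{Step 2: the estimate $\int_IJ\le c\delta$.} If $D=0$, then $d=\eta$ and $J\le c_Q\delta$. For $D\ne0$, fix a small $d_0>0$ independent of $Q$. If $|D\nu(t_0)|\ge d_0$, then $d\ge d_0/2$ on $I$, and \eqref{J} gives $J\le c_Q\delta$. This covers invertible $D$. It remains to treat case (b) with $\delta\le d\le2d_0\le1$ on $I$.

We first linearize $\Delta g$. Put $\zeta_i=Cx_i-h_0(t,x_i)$. Since $\eps\le\delta^2\le d\eta$,
\[
\Delta g=\big[\varrho(t,x_1,\zeta_1)-\varrho(t,x_2,\zeta_1)\big]+\big[\varrho(t,x_2,\zeta_1)-\varrho(t,x_2,\zeta_2)\big]+O(d\eta).
\]
On the segments involved, $\nabla_z\varrho=\nu+O(\eta)$. Also $\ip\nu{\Delta h_0}=O(d\eta)$, because $\Delta h_0\in\rge(D)$. Therefore
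\begin{equation}\label{lin}
\Delta g=\ip kw+O(d\eta),\qquad k(t)=C^T\nu+\int_0^1\nabla_x\varrho(t,x_2+\tau w,\zeta_1)\,d\tau.
\end{equation}
By \eqref{dual} and Assumption \ref{A1}, $|\nabla_x\varrho|\le L(p)+c|Dp|$ with $p=\nabla_z\varrho$. Hence
\[
\beta:=\ip k{B\nu}\ge2\gamma-cd\ge\gamma
\]
if $d_0$ is small. The functions $x_i$, $\zeta_1$ and $\nu$ are Lipschitz in $t$. By Assumption \ref{A5}, $\hat k=k/\beta$ is thus bounded and has modulus of continuity $c\,\omega(\sqrt{\,\cdot\,})$.

Extend $\hat k$ by $\hat k(t_0)$ to the left of $t_0$, and set
\[
\bar k(t)=\frac1{d(t)^2}\int_{t-d(t)^2}^t\hat k,\qquad\phi=\ip{\bar k}E-\psi.
\]
The function $d$ is Lipschitz, and
\[
\dot{\bar k}=\frac{\hat k(t)-\hat k(t-d^2)}{d^2}+\frac{2\dot d}d\big(\hat k(t-d^2)-\bar k(t)\big).
\]
So $|\bar k-\hat k|\le c\,\omega(d)$ and $|\dot{\bar k}|\le c\,\omega(d)/d^2$. Since $d\ge\delta$, concavity gives $\delta\,\omega(d)\le d\,\omega(\delta)$. We also have $|E|\le c_Q\delta$ and $\ip{\hat k}w=\ip{\hat k}E-\psi$. With \eqref{lin}, this yields a constant $N$, depending on $Q$, such that
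\begin{equation}\label{phi}
|\phi-\Delta g/\beta|\le N\omega(\delta)\,d,\qquad d\,|\dot{\bar k}|\,|E|\le c_Q\omega(\delta).
\end{equation}

Consider the Lipschitz function
\[
W=d\,\max\{|\phi|-N\omega(\delta)d,\ 0\}.
\]
Where $W>0$, the numbers $\phi$ and $\Delta g$ have the same sign. By \eqref{wrong}, $\sgn(\phi)\,d\,\Delta\ell\ge d|\Delta\ell|-c\eta$ there. Differentiating $W$ and using \eqref{E} and \eqref{phi}, we get
\[
\dot W\le-d|\Delta\ell|+cdJ+c_Q\omega(\delta).
\]
Since $J\le\Lambda d|\Delta\ell|$ and $d\le2d_0$, a small choice of $d_0$ gives
\begin{equation}\label{W}
\dot W+\frac J{2\Lambda}\le c_Q\omega(\delta).
\end{equation}
Almost everywhere on $\{W=0\}$ we have $\dot W=0$, and $|\Delta g|\le c_Q\omega(\delta)d$ by \eqref{phi}. So \eqref{J} shows that \eqref{W} holds there too. Finally $W\ge0$ and $W(t_0)\le c\delta$. Integrating \eqref{W} completes Step 2.

\emph{Step 3: the estimate of $\psi$.} By Step 2 and \eqref{E}, $|E|\le c\delta$ on $I$. From \eqref{dual} and Assumption \ref{A1},
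\[
\ip{\nu_2}{Cw}-L(\nu_2)|w|-c\eps\le\Delta g\le\ip\nu{Cw}+L(\nu)|w|+c\eps.
\]
Insert $w=E-\psi B\nu$, and use \eqref{gamma} and $\nu_2=\nu+O(\eta)$. This gives
\[
\sgn(\psi)\,\Delta g\le-\gamma|\psi|+c\delta.
\]
Hence there is $c_1$, independent of $Q$, such that $\sgn(\psi)\Delta g\le-\delta$ whenever $|\psi|>c_1\delta$. If $\psi\dot\psi>0$ at such a time, then \eqref{wrong} applies. Its second conclusion gives $\delta\le cd\eta$, so $d\ge1/c_Q$. Its first conclusion then gives $|\dot\psi|\le c_Q\delta$. Thus $|\psi|\le(c_1+1)\delta$ on $I$, and $|w|\le c\delta$. The claim is proved.

\emph{Step 4: iteration.} Take $\delta>|w(0)|+\eps^\kappa$, and let $\Omega$ solve $\dot\Omega=(Q/\theta)\omega(\Omega)$ with $\Omega(0)=\delta$. Put $\delta_j=Q^j\delta$, $t_0=0$ and $t_{j+1}=t_j+\theta\delta_j/\omega(\delta_j)$. Since
\[
\int_{\delta_j}^{\delta_{j+1}}\frac{ds}{\omega(s)}\le\frac Q\theta\,(t_{j+1}-t_j),
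\]
we have $\delta_j\le\Omega(t_j)$. As long as $\delta_j\le\delta_0$, the claim gives $|w|\le\delta_{j+1}\le Q\Omega$ on $[t_j,t_{j+1}]\cap[0,T]$. Afterwards $|w|\le2\Lambda\le(2\Lambda/\delta_0)\Omega$. Letting $\delta$ decrease to $|w(0)|+\eps^\kappa$ proves \eqref{stab}. If this limit is zero, then $\Omega\to0$ by the Osgood condition. By Lemma \ref{bound}, any two solutions from an admissible point have bounded multipliers, so they coincide.
\end{proof}

The next theorem shows that the Osgood condition in case (b) cannot be weakened, whatever the smooth body and the singular feedthrough. The construction uses classical averaging of a rapidly oscillating input.

\begin{theorem}[Non-uniqueness]\label{non}
Let $B$ be injective, and let $D$ be positive semidefinite, singular and nonzero. Suppose that $\ip{CBv}v>0$ for some unit vector $v\in\ker D$. Let $K_0$ be a smooth body of positive curvature, let $L_0>0$, and let $\omega$ be a modulus that is not Osgood. Then there are $T>0$ and a moving set of the form \eqref{class} such that $(\cS)$, with $f=0$, has two distinct Lipschitz solutions from the admissible point $x_0=0$.
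\end{theorem}
\begin{proof}
\emph{Step 1: coordinates for the multiplier.} For $\mu\ne0$ put $S(\mu)=\nabla\sigma_{K_0}(\mu)+D\mu$. Then
\begin{equation}\label{Smu}
\mu\in N_{K_0+a}(z-D\mu)\quad\Longleftrightarrow\quad a=z-S(\mu).
\end{equation}
Let $y_0=\nabla\sigma_{K_0}(v)$ and $H=\nabla^2\sigma_{K_0}(v)$. Both $H$ and $D$ annihilate $v$ and preserve $v^\perp$, and $H$ is positive definite on $v^\perp$. All inverses below are taken on $v^\perp$.

Let $\pi$ be the projection along $v$ onto the hyperplane $\{b:\ip{CBb}v=0\}$. For $\ell\in[1/2,2]$ and small $\zeta\in v^\perp$, define
\[
M(\ell)=\ell\,\pi(H+\ell D)^{-1},\qquad\mu(\ell,\zeta)=\ell v+M(\ell)\zeta.
\]
Since $S(\ell v)=y_0$ and $\nabla S(\ell v)=H/\ell+D$, we have
\begin{equation}\label{R}
S(\mu(\ell,\zeta))=y_0+\zeta+R(\ell,\zeta),
\end{equation}
where $R$ is smooth, $R(\ell,0)=0$ and $\partial_\zeta R(\ell,0)=0$.

With $A=H^{-1}D\ne0$, one finds $M''(\ell)=-2\,\pi A(I+\ell A)^{-3}H^{-1}$. As $\pi$ is injective on $v^\perp$, there is $e\in v^\perp$ with $M''(1)e\ne0$. Let $b$ be the mean over a period of
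\[
\vartheta\mapsto\cos\vartheta\;M'(1+\beta\cos\vartheta)e.
\]
Then $b=\frac\beta2M''(1)e+O(\beta^2)$. We fix $\beta\in(0,1/4)$ such that $b\ne0$.

\emph{Step 2: two trajectories.} Let $\tilde\omega(s)=\int\omega(s\rho)\chi_0(\rho)\,d\rho$, where $\chi_0$ is a smooth probability density supported in $(1/2,1)$. This function is nondecreasing, with $\omega/2\le\tilde\omega\le\omega$ and $|\tilde\omega^{(j)}(s)|\le c_j\omega(s)s^{-j}$. Because $\omega$ is not Osgood, we can define $s(t)$ by
\[
t=\int_0^{s(t)}\frac{d\rho}{\tilde\omega(\rho)}.
\]
Then $s(0)=0$, $\dot s=\tilde\omega(s)$ tends to $0$ as $t\to0$, and $s\le t\dot s$.

We work with small $t>0$. For a positive weight $\rho(t)$, write $F\in\cO(\rho)$ if $|F^{(j)}|\le c_j\rho\,s^{-2j}$ for all $j\ge0$. Weights multiply under products. A smooth function of elements of $\cO(1)$, ranging in a compact subset of its domain, belongs to $\cO(1)$. We have $s\in\cO(s)$ and $\dot s\in\cO(\dot s)$.

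Let $\vartheta$ be a primitive of $s^{-2}$, so that $\sin\vartheta,\cos\vartheta\in\cO(1)$. Put
\[
\varphi=s^2\dot s\sin\vartheta,\qquad\ell_1=1+\beta\cos\vartheta,\qquad\ell_2=\ell_1+\dot\varphi.
\]
Then $\varphi\in\cO(s^2\dot s)$, $\dot\varphi=\dot s\cos\vartheta+O(s\dot s^2)$, and $\ell_i\in[1/2,2]$. Define $\xi(t)\in\rge(\pi)$ by the linear equation
\begin{equation}\label{xi}
\dot\xi=M(\ell_2)\zeta_2-M(\ell_1)\zeta_1,\quad\xi(0)=0,\qquad\text{where }\zeta_1=se,\quad\zeta_2=se-CB\xi.
\end{equation}
This makes sense because $CB$ maps $\rge(\pi)$ into $v^\perp$. Taylor's formula gives
\[
\dot\xi=s\dot s\cos\vartheta\;M'(\ell_1)e+O(s\dot s^2+|\xi|).
\]
By Gronwall's inequality, $|\xi|\le cs^2$. Repeated differentiation of \eqref{xi} then shows that $\xi\in\cO(s^2)$.

The function $\cos\vartheta\,M'(\ell_1)e-b$ has a bounded primitive with respect to $\vartheta$, and $s^3\dot s$ is increasing. Integration by parts therefore yields
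\[
\int_0^ts\dot s\,\big(\cos\vartheta\,M'(\ell_1)e-b\big)=O(s^3\dot s).
\]
Hence $\xi=\frac12s^2(b+o(1))$ as $t\to0$. Set $\mu_i=\mu(\ell_i,\zeta_i)$ and $x_i(t)=-B\int_0^t\mu_i$. Then
\begin{equation}\label{sep}
x_2-x_1=-B(\varphi v+\xi)=-\tfrac12s^2\big(Bb+o(1)\big),\qquad Bb\ne0.
\end{equation}

Let $a_i=Cx_i-S(\mu_i)$. By \eqref{R}, $a_1=Cx_1-y_0-se-R(\ell_1,se)$, and the last term is in $\cO(s^2)$. So $a_1$ is Lipschitz up to $t=0$, with $a_1(0)=-y_0$. In $a_2-a_1$ the terms $CB\xi$ cancel, and we are left with
\begin{equation}\label{U}
U:=a_2-a_1=-\varphi\,CBv-R(\ell_2,\zeta_2)+R(\ell_1,\zeta_1)\in\cO(s^2\dot s).
\end{equation}
To check the weight, integrate the derivative of $R$ along the segment joining $(\ell_1,\zeta_1)$ to $(\ell_2,\zeta_2)$. There $\partial_\ell R\in\cO(s^2)$ and $\partial_\zeta R\in\cO(s)$, while $\ell_2-\ell_1\in\cO(\dot s)$, $\zeta_2-\zeta_1\in\cO(s^2)$ and $s\le\dot s$.

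\emph{Step 3: the function $h$.} We take $a=a_1$. By \eqref{Smu}, it remains to find $h$ as in \eqref{class} with $h(x_1(t))=0$ and $h(x_2(t))=U(t)$ for small $t$.

The linear form $\tau(x)=-\ip{Cx}v/\ip{CBv}v$ satisfies $\tau(x_i(t))=\int_0^t\ell_i$. For $0<\tau(x)<\tau_0$, with $\tau_0$ small, define $t_x$ by $\tau(x_2(t_x))=\tau(x)$. Choose a smooth function $\chi$ with $\chi(0)=1$ and support in $\frac14|Bb|\ball$. Put
\[
h(x)=U(t_x)\,\chi\Big(\frac{x-x_2(t_x)}{s(t_x)^2}\Big)\quad\text{if }0<\tau(x)<\tau_0,\qquad h(x)=0\quad\text{if }\tau(x)\le0.
\]
Clearly $h(x_2(t))=U(t)$. For $x=x_1(t)$ we have $|t_x-t|\le2|\varphi(t)|=o(s^2)$. By \eqref{sep}, the norm of the argument of $\chi$ then tends to $|Bb|/2$ as $t\to0$. So $h(x_1(t))=0$ for small $t$.

With $s=s(t_x)$, we have $|\nabla t_x|\le c$ and $|\nabla^2t_x|+|\ddot x_2(t_x)|\le cs^{-2}$. The chain rule and \eqref{U} give
\[
|\nabla^jh(x)|\le c\,\omega(s)\,s^{2-2j},\qquad j=0,1,2.
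\]
In particular, $h$ is $C^1$ across $\{\tau=0\}$. Now let $\tau(x')\le\tau(x)$ with $\tau(x)>0$, and put $\rho=|x-x'|$. If $\rho\ge s^2$, then
\[
|\nabla h(x)-\nabla h(x')|\le c\,\omega(s)\le c\,\omega(\sqrt\rho).
\]
If $\rho<s^2$, the Lipschitz function $x\mapsto s(t_x)$, extended by zero, stays in $[s/2,s]$ on the segment. Hence, by concavity,
\[
|\nabla h(x)-\nabla h(x')|\le c\,\omega(s)\rho/s^2\le c\,\omega(\sqrt\rho).
\]

Finally, multiply $h$ by a fixed smooth cutoff of $\tau(x)/\tau_0$, equal to $1$ below $1/3$ and to $0$ above $2/3$. This defines $h$ on $\R^n$, with the same modulus for $\nabla h$ up to a constant. Since $s\le c\tau_0$, we have $\sup|\nabla h|\le c\,\omega(\tau_0)$, which is less than $L_0$ for small $\tau_0$. For small $T$, both $x_1$ and $x_2$ solve $(\cS)$. They are distinct by \eqref{sep}. The origin is admissible because $0\in K(0,0)=K_0-y_0$.
\end{proof}

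\begin{remark}
(i) Theorem \ref{non} applies to the unit disc with $B=C=I_2$ and $D=\diag(1,0)$. This system satisfies $(H1)$ with $P=I_2$, so passivity does not compensate for the absence of $(H2)$. For the same moving disc, with $L_0=1$, Theorem \ref{uniq}(a) gives uniqueness if $D$ is replaced by $0$ or by $I_2$.

(ii) The alternative in Assumption \ref{A4} cannot be omitted. Take the product of this moving disc with $\R$, let $B=C=I_3$, and let $D(p_1,p_2,p_3)=(p_1,p_3,-p_2)$. Then $D$ is invertible and positive semidefinite, and the two planar solutions persist.
\end{remark}

\begin{theorem}[Characterization of well-posedness]\label{char}
Let $B$ be injective and let $C,D$ be arbitrary. Fix a smooth body $K_0$ of positive curvature, a number $L_0>0$ and a modulus $\omega$. The following statements are equivalent.
\begin{itemize}
\item[(1)] Problem $(\cS)$ has exactly one solution for every $T>0$, every $f$ satisfying Assumption \ref{A3}, every $K$ of the form \eqref{class} and every admissible $x_0$.
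\item[(2)] Each of these problems with $f=0$ has at most one Lipschitz solution.
\item[(3)] The following three conditions hold:
\begin{itemize}
\item[(i)] $D$ is positive semidefinite;
\item[(ii)] $\ip{CBp}p\ge L_0|Bp|$ for every unit vector $p\in\ker(D+D^T)$;
\item[(iii)] $D=0$, or $D$ is invertible, or $\omega$ is Osgood.
\end{itemize}
\end{itemize}
\end{theorem}
\begin{proof}
Under (3), Assumption \ref{A2} holds with $L=\sup|\nabla h|<L_0$. So (1) follows from Remark \ref{rem1} and Theorems \ref{exist} and \ref{uniq}. Clearly (1) implies (2). It remains to show that (2) fails when (3) does.

If (i) fails, choose a unit vector $v$ with $\ip{Dv}v<0$, and put $\bar C=C$. If (i) holds and (ii) fails at $p=v$, choose $L\in(0,L_0)$ with $\ip{CBv}v<L|Bv|$, and put $\bar C=C-Lv(Bv)^T/|Bv|$. In this second case $\ip{Dv}v=0$ and $\ip{\bar CBv}v<0$.

In both cases let $y_0=\nabla\sigma_{K_0}(v)$ and
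\[
h(x)=(C-\bar C)x,\qquad a(t)=-y_0-3t^2Dv-t^3\bar CBv.
\]
By \eqref{Smu}, $x(t)=-t^3Bv$ is a solution, with multiplier $3t^2v$. The body $K_0$ contains a ball $y_0-rv+r\ball$, and for small $t$
\[
|-a(t)-y_0+rv|^2=r^2+6rt^2\ip{Dv}v+2rt^3\ip{\bar CBv}v+O(t^4)\le r^2.
\]
Thus $0\in K(t,0)$, and $x\equiv0$ is a second solution on a short interval.

If (i) and (ii) hold and (iii) fails, every unit vector $v\in\ker D$ satisfies $\ip{CBv}v>0$. Theorem \ref{non} then applies.
\end{proof}

\section{Application to time-varying Lur'e systems with errors in data}\label{s4}

Let $K=K(t)$ and $f(t,x)=Ax$, and suppose that $A,B,C$ are replaced by measured matrices:
\[
(\bar\cS)\qquad\dot x=\bar Ax+\bar B\lambda,\qquad\lambda\in-N_{K(t)}(\bar Cx+D\lambda),\qquad x(0)=x_0.
\]
In \cite[Section 4]{Le}, the error in $C$ is absorbed into a state-dependent set, and uniqueness is obtained for errors of the form $\bar C-C=\eps(D+D^T)$. For smooth sets the errors need no structure.

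\begin{corollary}\label{robust}
Let the sets $K(t)$ be bounded and satisfy Assumptions \ref{A1} and \ref{A4}. Suppose that $(H1)$ holds and that $B$ is injective on $\ker(D+D^T)$. Then
\[
m_0:=\inf\{\ip{CBp}p:p\in\ker(D+D^T),\ |p|=1\}
\]
is positive, with $\inf\emptyset=\infty$. Whenever $|\bar C\bar B-CB|<m_0$, problem $(\bar\cS)$ has exactly one solution on $[0,T]$ from each initial point admissible for it.
\end{corollary}
\begin{proof}
For a unit vector $p\in\ker(D+D^T)$ we have $C^Tp=PBp$, so $\ip{CBp}p=\ip{Bp}{PBp}>0$. Thus $m_0>0$, and $(\bar B,\bar C,D)$ satisfies Assumption \ref{A2} with $L=0$. Since $K$ does not depend on $x$, Assumption \ref{A1} holds with $L=0$ and Assumption \ref{A5} holds with $\omega(s)=s$. Apply Theorems \ref{exist} and \ref{uniq}.
\end{proof}

Errors in the measured output are covered by \eqref{stab}. In the setting of Corollary \ref{robust}, and for bounded states and multipliers, an output error of size $\eps$ changes the trajectory by $O(\eps)$ if $D$ is zero or invertible. For other $D$ the bound is $O(\sqrt\eps)$. The following example shows that this exponent is optimal.

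\begin{example}
Let $T=1$, $A=0$, $B=C=I_2$, $D=\diag(1,0)$ and $K(t)=\ball-(0,1+t)$. For small $s>0$ and $\beta\in\{0,1/2\}$, define $x=(x^1,x^2)$ by
\[
\dot x=-\mu,\qquad x(0)=(s,0),\qquad\mu=\Big(\frac{\ell x^1}{1+\ell},\ \ell\Big),\qquad\ell=1+\beta\cos(t/s^2).
\]
The point $z=\mu/|\mu|+D\mu-(0,1+t)$ satisfies $\mu\in N_{K(t)}(z-D\mu)$, and
\[
z=(x^1,-t)+O(s^2)=x+O(s^2).
\]
Both choices of $\beta$ therefore give $\eps$-solutions with $\eps=cs^2$. However, as $s\to0$,
\[
\frac{x^1(1)}s=\exp\Big(-1+\int_0^1\frac{dt}{2+\beta\cos(t/s^2)}\Big)\longrightarrow\exp\Big(-1+\frac1{\sqrt{4-\beta^2}}\Big).
\]
So the two trajectories end at a distance of order $s\asymp\sqrt\eps$.

Consider the exact solution starting at the admissible point $z(0)$ obtained for $\beta=0$. It starts within $O(s^2)$ of both trajectories, and Theorem \ref{exist} bounds its state and multiplier uniformly in $s$. At least one of the two trajectories ends at a distance of order at least $\sqrt\eps$ from it. Hence $\kappa=1/2$ cannot be increased in Theorem \ref{uniq}(b).
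\end{example}

\section{Conclusions}\label{s5}

For injective $B$ and translated smooth bodies of positive curvature, with arbitrary Lipschitz motion in time, we have characterized the well-posedness of state-dependent Lur'e systems. Passivity is replaced by an inequality for $CB$ on $\ker(D+D^T)$. The rank of $D$ decides how regular the state dependence must be. Lipschitz continuity suffices when $D$ is zero or invertible, and $C^{1,1/2}$ is the critical H\"older class in all other cases. The proofs use the $C^{1,1}$ boundary throughout, and sets with corners would need a different argument.

\end{document}
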